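\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\kld}{\mathrm{KL}}
\newcommand{\energy}{\mathcal{E}}
\newcommand{\diag}{\mathbf{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title[The meta-algorithm behind the Physarum dynamics]{On the Meta-Algorithm behind the Physarum Dynamics\\ for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Physarum dynamics is a system of differential equations, modeled on a slime mold, that solves linear programs from any positive starting point. Bonifaci showed that it is a Mirror Descent when the feasible region is the unit simplex, and asked which meta-algorithm lies behind it in general. We determine all linear programs whose Physarum dynamics is a Mirror Descent, allowing both the mirror map and the objective to be arbitrary. Up to elementary operations, they are the shortest path problems on parallel directed paths. Outside an explicit family of programs, no mirror map exists on any open set, either for the dynamics or for its Euler discretization. The meta-algorithm is found in the dual space instead. We show that incremental minimum-energy routing is independent of the order of the demands exactly when its metric is conformal to a Hessian, and that it is then a Mirror Descent for the dual objective. The Physarum dynamics is its entropic instance, for every program and every starting point.
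\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}
When a natural process turns out to solve an optimization problem, one wants to know whether it uses a new method or a familiar one in disguise. In the second case the process inherits an existing theory. In the first, it may have something to teach algorithm designers.

The slime mold \emph{Physarum polycephalum} is a prominent test case. It finds short routes through a maze \cite{NYT}, and the standard model of its tube network \cite{TKN} provably converges to a shortest path \cite{BMV}. A directed version of the model \cite{IJNT,JZ} solves every feasible linear program (LP) with positive costs, even from an infeasible starting point \cite{SV}.

There is good evidence that this \emph{Physarum dynamics} is related to the Mirror Descent method of Nemirovski and Yudin \cite{NY}. Inside the feasible region, it is a gradient flow for the Hessian of an entropy \cite{SV}. Its convergence time is controlled by a relative entropy \cite{Bon}. On the unit simplex, Bonifaci \cite[Theorem 5.1]{Bon} proved that it is exactly a Mirror Descent, at feasible and infeasible points alike. He cautioned that this might fail for other feasible regions, and posed the problem of characterizing the meta-algorithm behind the dynamics.

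Testing one proposed geometry is a routine calculation. The difficulty is that neither the geometry nor the objective is given. On the simplex the objective is already different from the LP cost, and in our examples the mirror map need not be a sum of functions of one variable. This paper decides the question for every linear program, over all mirror maps and all objectives. It also identifies a meta-algorithm that covers every case.

\subsection{Linear programming and the Physarum dynamics}
Let $\vec A\in\Real^{N\times E}$ have full row rank and columns $\vec a_j$. Let $\vec b\in\Real^N$ be nonzero and $\vec c\in\Real^E$ be positive. We assume that the program
\begin{equation}\label{eq:LP}
\min\ \cost(\vec x):=\vec c\tp\vec x\qquad\text{s.t.}\qquad \vec A\vec x=\vec b,\quad \vec x\ge\vec 0
\end{equation}
is feasible, and write $\vec x^*$ for an optimal solution and $\opt$ for its cost. No boundedness or nondegeneracy is assumed.

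For $\vec x\in\Omega:=\Real^E_{>0}$, put
\[
\vec R:=\diag(c_j/x_j),\qquad \vec p:=(\vec A\vec R^{-1}\vec A\tp)^{-1}\vec b,\qquad \vec q:=\vec R^{-1}\vec A\tp\vec p .
\]
The vector $\vec q=\vec q(\vec x)$ minimizes the energy $\vec f\tp\vec R\vec f$ subject to $\vec A\vec f=\vec b$ \cite[Lemma 2.1]{Bon}. We denote the minimum by $\energy(\vec x)$. The Physarum dynamics and its Euler step of length $h$ are
\begin{equation}\label{eq:phys}
\dot{\vec x}=\vec q(\vec x)-\vec x,\qquad\qquad T_h(\vec x):=(1-h)\vec x+h\,\vec q(\vec x).
\end{equation}

\subsection{Our contribution}
A \emph{mirror map} is a $C^2$ function with positive definite Hessian. We say that the dynamics is a \emph{Mirror Descent} on an open set $U\subseteq\Omega$ if some mirror map $\psi$ and some $F\in C^1(U)$ satisfy
\begin{equation}\label{eq:md}
\nabla^2\psi(\vec x)\,(\vec q(\vec x)-\vec x)=-\nabla F(\vec x)\qquad\text{for all }\vec x\in U.
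\end{equation}
Along trajectories this reads $\frac{d}{dt}\nabla\psi(\vec x)=-\nabla F(\vec x)$, the Nemirovski--Yudin system. Similarly, $T_h$ is a \emph{mirror step} on $U$ if $\nabla\psi(T_h(\vec x))=\nabla\chi(\vec x)$ for some mirror map $\psi$ defined near $T_h(U)$ and some $\chi\in C^1(U)$. The usual discrete Mirror Descent is the case $\chi=\psi-hF$.

To state the answer, take the finest partition of $E$ such that $\Real^N$ is the direct sum of the spans of the columns in the parts. Splitting $\vec b$ accordingly divides \eqref{eq:LP} into independent programs, its \emph{blocks}. A block is \emph{active} if its share of $\vec b$ is nonzero. Two indices $i\ne j$ are \emph{twins} if $\vec a_i/c_i=\vec a_j/c_j$. The \emph{reduced} block keeps one column from each class of twins. The \emph{dimension} of a program is $\dim\ker\vec A$.

A program is a \emph{bundle} if there are a partition of $E$ into nonempty classes $P$ and nonzero numbers $\kappa_j$ such that the solutions of $\vec A\vec f=\vec b$ are exactly the vectors
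\begin{equation}\label{eq:bundle}
f_j=\kappa_j\theta_P\quad(j\in P),\qquad\text{where }\theta_P\in\Real\text{ and }\textstyle\sum_P\theta_P=1 .
\end{equation}
The bundle is \emph{directed} if all $\kappa_j$ are positive. Up to scaling, a directed bundle asks for a unit flow through parallel directed paths. The unit simplex is the case in which each path has one arc.

Our main results are the following two theorems.

\begin{theorem}\label{thm:global}
The Physarum dynamics of \eqref{eq:LP} is a Mirror Descent on $\Omega$ if and only if every reduced active block is a directed bundle. In that case $F$ can be chosen convex.
\end{theorem}

\begin{theorem}\label{thm:local}
Suppose that some reduced active block has dimension at least two and is not a bundle. Then the Physarum dynamics is not a Mirror Descent on any nonempty open subset of $\Omega$. Likewise, for every $0<h<1$, the Euler step $T_h$ is not a mirror step on any such subset.
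\end{theorem}

Theorem \ref{thm:local} applies, for every choice of costs, to the assignment problem of order at least three. It also applies whenever $2\le|N|\le|E|-2$ and all maximal minors of $\vec A$ are nonzero. It carries over to the original, undirected slime mold model (Corollary \ref{cor:undirected}).

Smoothly time-dependent mirror maps and objectives do not help, because $\frac{d}{dt}\nabla\psi_t(\vec x)=-\nabla F_t(\vec x)$ is, at each fixed time, equation \eqref{eq:md} with objective $F_t+\partial_t\psi_t$. In particular, learning rate schedules are covered. Changes of time that depend on the state are not covered.

It remains to say what the dynamics is in general. Let $\vec G(\vec z)$ be a smooth field of positive definite matrices on $\Omega$. We call \emph{incremental routing} the dynamics
\begin{equation}\label{eq:routing}
\frac{d\vec z}{d\tau}=\vec q_{\vec A,\vec b}(\vec z):=\arg\min\{\vec f\tp\vec G(\vec z)\vec f:\vec A\vec f=\vec b\},\qquad \vec z(0)=\vec s\in\Omega .
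\end{equation}
It is \emph{order independent} if the vector fields $\vec q_{\vec A,\vec b}$ and $\vec q_{\vec A,\vec b'}$ commute for all $\vec A$ of full row rank and all $\vec b,\vec b'$. That is, two small demands lead to the same state in whichever order they are served.

\begin{theorem}\label{thm:meta}
\leavevmode
\begin{enumerate}
\item[(a)] For $|E|\ge3$, incremental routing is order independent if and only if $\vec G$ is a positive function times the Hessian of a mirror map $\phi$.
\item[(b)] For $\vec G$ of this form, $\nabla\phi(\vec z)=\nabla\phi(\vec s)+\vec A\tp\vec y$, where $\vec y$ starts at $\vec 0$ and follows the Mirror Descent for maximizing the dual objective $\vec b\tp\vec y$:
\[
\frac{d}{d\tau}\nabla\Psi(\vec y)=\vec b,\qquad \Psi(\vec y):=\phi^\star\bigl(\nabla\phi(\vec s)+\vec A\tp\vec y\bigr).
\]
Here $\phi^\star$ is the Legendre dual of $\phi$.
\item[(c)] The substitution $\vec z=e^t\vec x$, $\tau=e^t-1$ turns the Physarum dynamics with any initial point $\vec s\in\Omega$ into the instance
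\[
\phi(\vec z)=\sum_jc_j(z_j\ln z_j-z_j),\qquad \Psi(\vec y)=\sum_jc_js_j\exp(\vec a_j\tp\vec y/c_j).
\]
\end{enumerate}
\end{theorem}

Two consequences illustrate the dual description. The matrix-independent time bound of \cite{Bon} extends to infeasible starting points (Corollary \ref{cor:time}). A different choice of $\phi$ gives a dynamics of the form \eqref{eq:phys} whose excess cost is $O(e^{-t})$ on every program (Corollary \ref{cor:square}).

\subsection{Related work}
Straszak and Vishnoi \cite{SV} observed that the Physarum field is not a Euclidean gradient. For feasible starts they identified it as a Riemannian gradient flow and as an entropic barrier path. For infeasible starts they split it into one force toward feasibility and one toward optimality. Their convergence bounds depend on the subdeterminants of $\vec A$, as do the sharper discrete bounds of Becker et al.\ \cite{BBKKM}. Modified dynamics, which respond to the \emph{square} of the flow, are known to be entropic Mirror Descents \cite{Bon21}, \cite[Section 12]{Multi}. These are different vector fields from \eqref{eq:phys}.

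Gunasekar, Woodworth and Srebro \cite{GWS} and Li et al.\ \cite{LWLA} study when a given metric or parametrization yields Mirror Descent. Here only the vector field is given. The starting point of our proof, Lemma \ref{lem:flux}, is the relation between convex entropies and symmetrizers from the theory of conservation laws \cite{God,FL}. The trace identity that we derive from it resembles Kolmogorov's criterion for reversible Markov chains \cite{Kelly}.

Parts (b) and (c) of Theorem \ref{thm:meta} are assembled from familiar ingredients. Integrating $\vec A\dot{\vec x}$ and $\dot x_j/x_j$ is standard in the analysis of Physarum \cite{IJNT,SV}. Legendre coordinates for Hessian flows appear in \cite{BL,ABB}, and exponential penalty paths in \cite{CS}. The path in Corollary \ref{cor:square} is a weighted infeasible central path; see \cite{MTY}. One algebraic step in part (a) is borrowed from Milnor \cite{Mil}.

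\subsection{Organization of the paper}
Section \ref{sec:basic} derives a necessary condition for Mirror Descent and shows that it passes to reduced blocks. Section \ref{sec:dual} proves Theorem \ref{thm:meta} and can be read on its own. Section \ref{sec:local} proves Theorem \ref{thm:local}. Section \ref{sec:bundles} constructs mirror maps for directed bundles and proves Theorem \ref{thm:global}.

\section{Basic properties of the dynamics}\label{sec:basic}
\subsection{Notation}
We write $\vec u\circ\vec v$ for the entrywise product and $\vec u^2:=\vec u\circ\vec u$. The Jacobian of $\vec q$ is $D\vec q$. Let $d:=\dim\ker\vec A$, let the columns of $\vec K\in\Real^{E\times d}$ be a basis of $\ker\vec A$, and let $\vec k_j\tp$ be the $j$th row of $\vec K$. We parametrize the solutions of $\vec A\vec f=\vec b$ as $\vec f(\vec\theta)=\vec f(\vec 0)+\vec K\vec\theta$, and define $\vec\theta(\vec x)$ by $\vec q(\vec x)=\vec f(\vec\theta(\vec x))$. The row space of $\vec A$ is
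\[
\mathcal U:=\Bigl\{\vec u\in\Real^E:\sum_ju_j\vec k_j=\vec 0\Bigr\}.
\]

A family of vectors is \emph{connected} if it cannot be split into two nonempty parts whose spans meet only in $\vec 0$. The columns of a block are connected. We use two facts from matroid theory \cite[Chapter 4]{Ox}. Any two members of a connected family lie in a common minimal dependent subfamily. The columns of $\vec A$ are connected if and only if the vectors $\vec k_j$ are.

\subsection{Intuition: The network case}
For a reduced incidence matrix, $\vec q$ is an electrical flow and $\vec A\tp\vec p$ lists the potential drops. The blocks are the $2$-connected components, and twins are parallel arcs of equal cost.

Many conductance vectors produce the same flow with different potential drops. We will see that a mirror map forces the Jacobians at all these points, restricted to the circulations, to be self-adjoint for \emph{one} nondegenerate bilinear form. On parallel paths this is possible, because the energy of a circulation depends on the potential drops only through the total drop between the terminals. It fails as soon as a route branches at an inner node. Four arcs suffice: one from source to sink, one from the source to a middle node, and two of different costs from the middle node to the sink.

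\subsection{A necessary condition for Mirror Descent}
Since $\vec R\vec q=\vec A\tp\vec p$, we have $\vec K\tp\vec R\vec q=\vec 0$. Differentiating this identity gives
\begin{equation}\label{eq:jac}
D\vec q=\vec K\,D\vec\theta,\qquad D\vec\theta=(\vec K\tp\vec R\vec K)^{-1}\vec K\tp\diag(c_jq_j/x_j^2).
\end{equation}
For $0\le h<1$, call a program \emph{$h$-compatible} on $U$ if there are a mirror map $\psi$ and a function $\Phi\in C^2(U)$ with
\begin{equation}\label{eq:flux}
\nabla\Phi(\vec x)=D\vec q(\vec x)\tp\,\nabla\psi(T_h(\vec x))\qquad\text{for all }\vec x\in U .
\end{equation}

\begin{lemma}\label{lem:flux}
If the dynamics is a Mirror Descent on $U$, then the program is $0$-compatible on $U$. If $T_h$ is a mirror step on $U$, where $0<h<1$, then the program is $h$-compatible on $U$. Moreover, $0$-compatibility implies that $D\vec q$ is diagonalizable at every point of $U$.
\end{lemma}
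\begin{proof}
Take $\Phi=F+\psi+\nabla\psi\tp(\vec q-\vec x)$ in the first case and $\Phi=(\psi(T_h)-(1-h)\chi)/h$ in the second. Differentiation gives \eqref{eq:flux}. Its right side is $C^1$, so $\Phi$ is $C^2$.

For $h=0$, differentiating \eqref{eq:flux} yields $\nabla^2\Phi=D\vec q\tp\nabla^2\psi+\sum_j(\partial_j\psi)\nabla^2q_j$. Hence $D\vec q\tp\nabla^2\psi$ is symmetric, and $D\vec q$ is self-adjoint for the inner product $\nabla^2\psi$.
\end{proof}

A \emph{rescaling} replaces $(x_j,\vec a_j,c_j)$ by $(\lambda_jx_j,\vec a_j/\lambda_j,c_j/\lambda_j)$, where $\lambda_j>0$. It replaces $q_j$ by $\lambda_jq_j$, and it preserves blocks, twins, bundles and directed bundles. We can always rescale to unit costs.

\begin{lemma}\label{lem:reduce}
If a program is $h$-compatible on a nonempty open set, so are its reduced active blocks and their rescalings. The same holds for $0$-compatibility on the whole positive orthant.
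\end{lemma}
\begin{proof}
The minimum energy problem separates over the blocks, so $\vec q$ and $T_h$ act on each block separately. To pass to a block, fix the other coordinates of $\vec x$, which also fixes the other coordinates of $T_h(\vec x)$. Then restrict $\Phi$ and $\psi$ to the resulting slices.

Next, suppose that $\vec B$ is an injective linear map with $\vec q(\vec B\bar{\vec x})=\vec B\bar{\vec q}(\bar{\vec x})$, where bars refer to a second program. Then $D\vec q\,\vec B=\vec B\,D\bar{\vec q}$, so $\Phi(\vec B\,\cdot)$ and $\psi(\vec B\,\cdot)$ satisfy \eqref{eq:flux} for the second program. This covers rescalings.

Finally, with unit costs twins are equal columns, and they share their total flow in proportion to their coordinates $x_j$. So we may let $\vec B$ split each coordinate of the reduced block among its twins in fixed proportions. We take the proportions from a point of the given open set.
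\end{proof}

Flows and potential drops can be used as independent coordinates.

\begin{lemma}\label{lem:coords}
Suppose that the columns of $\vec A$ are connected, $\vec b\ne\vec 0$ and $\vec c=\vec 1$. Feasibility is not required. Then the set of $\vec x\in\Omega$ at which all $q_j$ are nonzero is open and dense. The map $\vec x\mapsto(\vec\theta(\vec x),\vec A\tp\vec p(\vec x))$ is a diffeomorphism from this set onto
\[
\{(\vec\theta,\vec u)\in\Real^d\times\mathcal U:\ f_j(\vec\theta)\,u_j>0\text{ for all }j\}.
\]
\end{lemma}
\begin{proof}
The columns together with $\vec b$ are connected, so $\vec b$ and $\vec a_j$ lie in a minimal dependent family. Hence there is a basis of columns in which $\vec b$ has a nonzero coefficient at $\vec a_j$. As $\vec x$ tends to the indicator vector of this basis, $\vec q(\vec x)$ tends to the corresponding basic solution. So the rational function $q_j$ is not identically zero, which proves the first claim.

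The inverse map is $x_j=f_j(\vec\theta)/u_j$. Indeed, if $\vec u=\vec A\tp\vec p$, this choice gives $\vec A\,\diag(x_j)\,\vec A\tp\vec p=\vec A\vec f(\vec\theta)=\vec b$.
\end{proof}

\section{Mirror Descent in the dual space}\label{sec:dual}

\begin{proof}[Proof of Theorem \ref{thm:meta}]
A positive scalar factor in $\vec G$ does not change \eqref{eq:routing}. Suppose first that $\vec G=\nabla^2\phi$. The map
\begin{equation}\label{eq:mixed}
\vec z\mapsto\bigl(\vec A\vec z,\ \vec K\tp\nabla\phi(\vec z)\bigr)
\end{equation}
is a local diffeomorphism, because $\vec K\tp\vec G\vec K$ is positive definite. Since $\vec G\vec q_{\vec A,\vec b}\in\mathcal U$, it sends $\vec q_{\vec A,\vec b}$ to the constant field $(\vec b,\vec 0)$. Constant fields commute, so the routing is order independent.

It also follows that $\vec A\vec z=\vec A\vec s+\tau\vec b$ and that $\nabla\phi(\vec z)-\nabla\phi(\vec s)=\vec A\tp\vec y$ for a unique $\vec y$. As $\nabla\phi^\star$ inverts $\nabla\phi$, we get $\nabla\Psi(\vec y)=\vec A\vec z$. This proves (b).

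For (c), the stated $\phi$ has Hessian $\diag(c_j/z_j)$ and dual $\phi^\star(\vec w)=\sum_jc_je^{w_j/c_j}$. Since $\vec q$ is invariant under positive scalar multiplication, $d\vec z/d\tau=\vec x+\dot{\vec x}=\vec q(\vec z)$.

Now assume order independence. For a constant vector $\vec v$, let $X_{\vec v}:=\vec G^{-1}\vec v$. Given independent $\vec v,\vec w$, take $\vec A$ with these two rows. The commuting fields $\vec q_{\vec A,\vec b}$ span the same plane field as $X_{\vec v}$ and $X_{\vec w}$. Therefore, at each point, the alternating bilinear map $B(\vec v,\vec w):=\vec G\,[X_{\vec v},X_{\vec w}]$ takes its value in the span of $\vec v$ and $\vec w$.

The map induced by $B(\vec v,\cdot)$ on $\Real^E/\Real\vec v$ preserves every line, so it is a scalar $\eta(\vec v)$. This scalar equals $\tr B(\vec v,\cdot)/(|E|-1)$ and is thus linear in $\vec v$. By antisymmetry,
\[
B(\vec v,\vec w)=\eta(\vec v)\vec w-\eta(\vec w)\vec v .
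\]
Regard $\eta$ as the $1$-form with value $\eta(\vec v)$ on $X_{\vec v}$. The forms $\omega_i:=\sum_jG_{ij}\,dz_j$ have the constant values $\omega_i(X_{\vec v})=v_i$, so the last display says that $d\omega_i=-\eta\wedge\omega_i$. Applying $d$ gives $d\eta\wedge\omega_i=0$ for all $i$. Since $|E|\ge3$, this forces $d\eta=0$.

As $\Omega$ is convex, $\eta=dg$ for a function $g$, and each $e^g\omega_i$ is closed. So $e^g\vec G$ is a Jacobian. Being symmetric, it is a Hessian.
\end{proof}

For the entropy, the map \eqref{eq:mixed} sends the Physarum field at $\vec x$ to $(\vec b-\vec A\vec x,-\vec K\tp\vec c)$, which is a Euclidean gradient in the new coordinates. The dynamics is therefore always a gradient flow for \emph{some} Riemannian metric. What Theorem \ref{thm:local} excludes is a Hessian metric.

In both corollaries below, $\phi(\vec z)-\nabla\phi(\vec s)\tp\vec z$ is coercive and has infinite slope at the boundary of $\Omega$. It has a unique minimizer on $\{\vec z\in\Omega:\vec A\vec z=\vec A\vec s+\tau\vec b\}$, a set that contains $\vec s+\tau\vec x^*$. By \eqref{eq:mixed}, these minimizers form the solution of \eqref{eq:routing}, which therefore exists for all $\tau\ge0$. In terms of $\vec x$, the infeasibility is $\vec A\vec x(t)-\vec b=e^{-t}(\vec A\vec s-\vec b)$.

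For nonzero $\vec x\ge\vec 0$, let $\vec\xi(\vec x):=\vec c\circ\vec x/\cost(\vec x)$, and let $\kld$ denote relative entropy.

\begin{corollary}\label{cor:time}
Let $\vec s\in\Omega$ be arbitrary, $\sigma:=\cost(\vec s)$ and $\Lambda:=\kld(\vec\xi(\vec x^*),\vec\xi(\vec s))$. For $0<\varepsilon\le1$, the Physarum trajectory from $\vec s$ satisfies $\cost(\vec x(t))\le(1+\varepsilon)\opt$ whenever
\[
t\ge\frac{2\Lambda}{\varepsilon}+\ln\Bigl(1+\frac{2\sigma}{\varepsilon\,\opt}\Bigr).
\]
\end{corollary}
\begin{proof}
Put $\delta:=e^{-t}$, $\tilde{\vec x}:=(1-\delta)\vec x^*+\delta\vec s$ and $g(\gamma):=\gamma\ln\frac{\gamma}{\delta\sigma}-\gamma$. By the preceding discussion, $\vec x(t)$ minimizes
\[
\sum_jc_j\Bigl(x_j\ln\frac{x_j}{\delta s_j}-x_j\Bigr)=g(\cost(\vec x))+\cost(\vec x)\,\kld(\vec\xi(\vec x),\vec\xi(\vec s))
\]
subject to $\vec A\vec x=\vec A\tilde{\vec x}$. The last term is nonnegative. At $\tilde{\vec x}$ it is at most $\opt\cdot\Lambda$, by convexity of relative entropy. Hence $g(\cost(\vec x(t)))\le g(\cost(\tilde{\vec x}))+\opt\cdot\Lambda$. The tangent inequality for $g$ at $\cost(\tilde{\vec x})$ gives
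\[
\cost(\vec x(t))\le\opt+\delta\sigma+\frac{\opt\cdot\Lambda}{\ln\bigl(1+(e^t-1)\opt/\sigma\bigr)} .
\]
For the stated $t$, each of the last two terms is at most $\varepsilon\,\opt/2$.
\end{proof}

\begin{corollary}\label{cor:square}
Define $\vec q$ with $\vec R=\diag(c_js_j/x_j^2)$ instead. Then the solution of $\dot{\vec x}=\vec q-\vec x$, $\vec x(0)=\vec s$, satisfies $\cost(\vec x(t))\le\opt+2e^{-t}\cost(\vec s)$.
\end{corollary}
\begin{proof}
The same substitution gives incremental routing with $\phi(\vec z)=-\sum_jc_js_j\ln z_j$. By Theorem \ref{thm:meta}(b), $x_j(c_j-\vec a_j\tp\vec y)=e^{-t}c_js_j$, so $\vec A\tp\vec y\le\vec c$. Summing over $j$,
\[
\cost(\vec x)=(1-e^{-t})\vec b\tp\vec y+e^{-t}\vec y\tp\vec A\vec s+e^{-t}\cost(\vec s).
\]
Now use $\vec b\tp\vec y\le\opt$ and $\vec y\tp\vec A\vec s\le\cost(\vec s)$.
\end{proof}

\section{The obstruction in the primal space}\label{sec:local}
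We derive a trace identity from \eqref{eq:flux}, and show that it survives when a flow variable is set to zero. We then solve it in dimension two and lift the solution to every dimension.

\subsection{A trace identity}
A \emph{system} of dimension $d\ge2$ is a finite family of nonconstant affine functions $f_j$ on $\Real^d$ whose gradients $\vec k_j$ span $\Real^d$. It is \emph{irreducible} if the gradients are connected and the $f_j$ have no common zero.

Define $\mathcal U$ from the gradients as before. Take a basis of $\mathcal U$ as the rows of $\vec A$, and put $\vec b=\vec A\vec f(\vec 0)$ and $\vec c=\vec 1$. Irreducibility then means exactly that Lemma \ref{lem:coords} applies. Two indices $i,j$ are twins if and only if $u_i=u_j$ for all $\vec u\in\mathcal U$. Conversely, an active block with unit costs and $d\ge2$ gives an irreducible system.

For an irreducible system and $(\vec\theta,\vec u)\in\Real^d\times\mathcal U$, let
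\[
\vec M_1:=\sum_j\frac{u_j}{f_j(\vec\theta)}\vec k_j\vec k_j\tp,\qquad
\vec M_2:=\sum_j\frac{u_j^2}{f_j(\vec\theta)}\vec k_j\vec k_j\tp,\qquad
\vec J(\vec\theta,\vec u):=\vec M_1^{-1}\vec M_2 .
\]
If $(\vec\theta,\vec u)$ comes from a point $\vec x$ as in Lemma \ref{lem:coords}, then $\vec M_1=\vec K\tp\vec R\vec K$ is positive definite, and $D\vec\theta\,\vec K=\vec J$ by \eqref{eq:jac}. In particular, $\vec J$ is a well-defined rational function. We call the system \emph{reversible} if
\begin{equation}\label{eq:trace}
\tr(\vec J_1\vec J_2\vec J_3)=\tr(\vec J_3\vec J_2\vec J_1),\qquad\text{where }\vec J_i:=\vec J(\vec\theta,\vec u^{(i)}),
\end{equation}
as rational functions of $(\vec\theta,\vec u^{(1)},\vec u^{(2)},\vec u^{(3)})\in\Real^d\times\mathcal U^3$. This condition no longer involves $\psi$ or $F$.

\begin{lemma}\label{lem:trace}
If an active block with unit costs and $d\ge2$ is $h$-compatible on a nonempty open set, then its system is reversible.
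\end{lemma}
\begin{proof}
Let $\vec N:=(1-h)\vec I+h\vec J$. Since $\vec J$ is homogeneous of degree one in $\vec u$ and $h<1$, the function $\det\vec N$ is not identically zero. By Lemma \ref{lem:coords}, we may shrink the open set until it is a product of two balls in the coordinates $(\vec\theta,\vec u)$, with $\vec N$ invertible throughout.

Equation \eqref{eq:flux} says that $d\Phi=\nabla\psi(T_h(\vec x))\tp\vec K\,d\vec\theta$. Hence $\Phi$ is a function $\tilde\Phi$ of $\vec\theta$ alone, and
\[
\vec K\tp\nabla\psi(T_h(\vec x))=\nabla\tilde\Phi(\vec\theta(\vec x)).
\]
Differentiate this along the columns of $\vec K$. Since $DT_h\,\vec K=\vec K\vec N$, we obtain
\[
\vec S\vec N=\vec H\vec J,\qquad\text{where }\vec S:=\vec K\tp\nabla^2\psi(T_h(\vec x))\vec K,\quad\vec H:=\nabla^2\tilde\Phi(\vec\theta).
\]
The left side is invertible, so $\vec H$ and $\vec J$ are invertible. The matrix
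\[
\vec H\vec S^{-1}\vec H=(1-h)\vec H\vec J^{-1}+h\vec H
\]
is symmetric, and therefore $\vec J\tp=\vec H\vec J\vec H^{-1}$.

Because $\vec H$ does not depend on $\vec u$, we get $\tr(\vec J_1\vec J_2\vec J_3)=\tr(\vec J_1\tp\vec J_2\tp\vec J_3\tp)$. This is \eqref{eq:trace} on an open set, and hence identically.
\end{proof}

The \emph{restriction} of a system to an affine subspace consists of those $f_j$ that remain nonconstant on it.

\begin{lemma}\label{lem:restrict}
Consider an irreducible reversible system without twins, of dimension $d\ge3$. If its restriction to a hyperplane $\{f_i=0\}$ is irreducible, then the restriction is reversible and has no twins.
\end{lemma}
\begin{proof}
Primes will refer to the restriction. An affine change of coordinates conjugates $\vec J$, so we may write $\vec\theta=(\vec\theta',y)$ with $y=f_i$. Each $\vec u\in\mathcal U$ projects to a vector of $\mathcal U'$. Conversely, each vector of $\mathcal U'$ extends to $\mathcal U$ by a suitable choice of $u_i$. So $\mathcal U'$ is the projection of $\mathcal U$, and no twins are created.

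Let $Z$ be the set of $j$ for which $f_j=\kappa_jy$ with $\kappa_j$ constant. Put $\mu_r:=\sum_{j\in Z}\kappa_ju_j^r$ for $r=1,2$. Suppose that $\mu_1$ vanishes on $\mathcal U$. Then the vector equal to $\kappa_j$ on $Z$ and to zero elsewhere has the form $\vec K\vec w$. The gradients outside $Z$ then lie in $\vec w^\perp$, and those in $Z$ lie on a line not contained in $\vec w^\perp$. This contradicts connectedness. Hence $\mu_1\ne0$ for generic $\vec u$.

For generic $(\vec\theta',\vec u)$, as $y\to0$,
\[
\begin{pmatrix}\vec I&\vec 0\\ \vec 0&y\end{pmatrix}\vec M_r\to\begin{pmatrix}\vec M_r'&*\\ \vec 0&\mu_r\end{pmatrix},
\qquad\text{and so}\qquad
\vec J\to\begin{pmatrix}\vec J'&*\\ \vec 0&\mu_2/\mu_1\end{pmatrix}.
\]
Pass to the limit in \eqref{eq:trace}. The scalar corners contribute equally to both sides, and what remains is \eqref{eq:trace} for $\vec J'$.
\end{proof}

\subsection{Dimension two}
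Throughout this subsection the system is irreducible and reversible, and $d=2$. The symmetric $2\times2$ matrices form a three-dimensional space. Any three matrices $\vec k_j\vec k_j\tp$ with pairwise nonparallel $\vec k_j$ are a basis of it.

\begin{lemma}\label{lem:dependent}
For generic $\vec\theta$ there is a nonzero symmetric matrix $\vec H$ such that $\vec M_1,\vec M_2,\vec H$ are linearly dependent for every $\vec u\in\mathcal U$.
\end{lemma}
\begin{proof}
The difference of the two sides of \eqref{eq:trace} is $\tr(\vec J_1[\vec J_2,\vec J_3])$. This is a nonzero alternating trilinear form on the three-dimensional space $\Real^{2\times2}/\Real\vec I$. So, for fixed generic $\vec\theta$, the matrices $\vec J(\vec\theta,\vec u)$ span a proper subspace of that quotient.

Write $\vec M_r=\left(\begin{smallmatrix}\alpha_r&\beta_r\\ \beta_r&\gamma_r\end{smallmatrix}\right)$. The coordinates $J_{12}$, $J_{21}$ and $J_{11}-J_{22}$ on the quotient, multiplied by $\det\vec M_1$, are
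\[
\gamma_1\beta_2-\beta_1\gamma_2,\qquad\alpha_1\beta_2-\beta_1\alpha_2,\qquad\gamma_1\alpha_2-\alpha_1\gamma_2 .
\]
Up to order and signs, these are the entries of $(\alpha_1,\beta_1,\gamma_1)\times(\alpha_2,\beta_2,\gamma_2)$. Hence one nonzero vector is orthogonal to these cross products for generic $\vec u$, and by continuity for all $\vec u$. Take its entries as those of $\vec H$.
\end{proof}

\begin{lemma}\label{lem:four}
If $f_1,\dots,f_4$ have pairwise nonparallel gradients and no common zero, then $f_1+f_2+f_3+f_4$ is identically zero.
\end{lemma}
\begin{proof}
Let $\mathcal V\subset\Real^4$ consist of the vectors of $\mathcal U$ supported on these four indices. It has dimension two, and its nonzero vectors have at most one zero entry. For each $i$, fix a nonzero $\vec w^{(i)}\in\mathcal V$ whose $i$th entry is zero.

Up to a factor there is one relation $\sum_{j\le4}\omega_j\vec k_j\vec k_j\tp=\vec 0$, and all $\omega_j$ are nonzero. For generic $\vec\theta$, the map $\vec g\mapsto\sum_{j\le4}g_j\vec k_j\vec k_j\tp/f_j(\vec\theta)$ is onto the symmetric matrices. Its kernel is spanned by
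\[
\vec y=\vec y(\vec\theta):=(\omega_jf_j(\vec\theta))_{j\le4}.
\]
Let $\vec g$ be a preimage of the matrix $\vec H$ of Lemma \ref{lem:dependent}. Then $\vec g$ and $\vec y$ are independent, and
\begin{equation}\label{eq:det}
\det(\vec u,\vec u^2,\vec g,\vec y)=0\qquad\text{for all }\vec u\in\mathcal V .
\end{equation}

Suppose that the vectors $\vec u$ and $\vec u^2$, for $\vec u\in\mathcal V$, span $\Real^4$. Then some two squares $\vec u^2,\vec w^2$ are independent modulo $\mathcal V$, so the polynomial $\det(\vec u,\vec u^2,\vec w,\vec w^2)$ on $\mathcal V\times\mathcal V$ is nonzero. Three generic choices of $\vec u$ thus give planes $L_1,L_2,L_3$ of the form $\operatorname{span}(\vec u,\vec u^2)$, any two of which span $\Real^4$.

Vanishing on these planes imposes nine linear conditions on the ten-dimensional space of quadratic forms. So some nonzero quadratic form $Q$ vanishes on all three, and $Q$ does not depend on $\vec\theta$. By \eqref{eq:det}, the plane $\operatorname{span}(\vec g,\vec y)$ contains a nonzero vector of each $L_i$. These are three pairwise nonparallel zeros of $Q$, so $Q$ vanishes on that plane. Thus $Q(\vec y(\vec\theta))=0$ for all $\vec\theta$.

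The points $\vec y(\vec\theta)$ fill an affine plane that misses the origin, because $f_1,\dots,f_4$ have no common zero. Therefore $Q$ vanishes on a hyperplane and is a product of two linear forms. Each $L_i$ lies in the kernel of one factor, so two of them lie in a common hyperplane. This is a contradiction.

Consequently some $\vec v\ne\vec 0$ is orthogonal to all $\vec u$ and, by polarization, to all $\vec u\circ\vec w$, for $\vec u,\vec w\in\mathcal V$. Every pair of indices is the support of a product $\vec w^{(i)}\circ\vec w^{(l)}$. So one zero entry of $\vec v$ would force $\vec v=\vec 0$, and all $v_j$ are nonzero.

Comparing dimensions gives $\vec v\circ\mathcal V=\mathcal V^\perp$. Since $\vec v\in\mathcal V^\perp$, it follows that $\vec 1\in\mathcal V$. The columns of $\vec K$, restricted to the four indices, lie in $\mathcal V^\perp=\vec v\circ\mathcal V$, so $\sum_{j\le4}\vec k_j\vec k_j\tp/v_j=\vec 0$. We may therefore take $\omega_j=1/v_j$, and then
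\[
\vec v\tp\vec y=f_1(\vec\theta)+f_2(\vec\theta)+f_3(\vec\theta)+f_4(\vec\theta).
\]

Suppose that this number is nonzero for a generic $\vec\theta$. Subtract a multiple of $\vec y$ from $\vec g$ so that $\vec v\tp\vec g=0$; the new $\vec g$ is still nonzero. By \eqref{eq:det}, the vectors $\vec u,\vec u^2,\vec g\in\vec v^\perp$ are dependent for every $\vec u\in\mathcal V$.

Take $\vec u=\vec w^{(i)}$. Then $\vec u$ and $\vec u^2$ are independent. Otherwise $\vec u$ would be constant on its support, and subtracting a multiple of $\vec 1$ would give a nonzero vector of $\mathcal V$ with three zero entries. Hence $\vec g\in\operatorname{span}(\vec u,\vec u^2)$, and $g_i=0$. This holds for every $i$, contradicting $\vec g\ne\vec 0$.
\end{proof}

\begin{lemma}\label{lem:triangle}
Suppose in addition that there are no twins and that all $f_j$ are nonnegative at some point. Then the zero sets of the $f_j$ are exactly three lines, no two of them parallel.
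\end{lemma}
\begin{proof}
By connectedness, the gradients have at least three directions. Suppose they have at least four, and choose four functions with distinct directions. If these have a common zero, some other function does not vanish there. Substitute it for the one with parallel gradient, or for any one if there is none. The four functions now have no common zero, so their sum vanishes by Lemma \ref{lem:four}. But then they all vanish at the point where they are nonnegative, a contradiction.

So there are three directions, represented by vectors with $\vec e_1+\vec e_2+\vec e_3=\vec 0$. Partition the indices into $S_1,S_2,S_3$ so that $\vec k_j=\kappa_j\vec e_r$ for $j\in S_r$, and put
\[
\delta_r:=\sum_{j\in S_r}\kappa_ju_j,\qquad
\alpha_r:=\sum_{j\in S_r}\frac{\kappa_j^2u_j}{f_j},\qquad
\beta_r:=\sum_{j\in S_r}\frac{\kappa_j^2u_j^2}{f_j}.
\]
Then $\mathcal U=\{\delta_1=\delta_2=\delta_3\}$. In the basis $\vec e_r\vec e_r\tp$, the matrices $\vec M_1$ and $\vec M_2$ have coordinates $\alpha_r$ and $\beta_r$. Fix a generic $\vec\theta$, and let $g_r$ be the coordinates of $\vec H$. Lemma \ref{lem:dependent} gives
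\begin{equation}\label{eq:three}
\alpha_1(\beta_2g_3-\beta_3g_2)-\beta_1(\alpha_2g_3-\alpha_3g_2)+g_1(\alpha_2\beta_3-\alpha_3\beta_2)=0 .
\end{equation}
We work on the slice $\delta_1=\delta_2=\delta_3=1$, where the three groups of coordinates of $\vec u$ vary independently.

It remains to show that the functions in each class are proportional. Suppose that $f_i$ and $f_l$ are not, with $i,l\in S_1$. Add $t/\kappa_i$ to $u_i$ and subtract $t/\kappa_l$ from $u_l$. Then $\alpha_1$ is affine in $t$ with slope $\kappa_i/f_i-\kappa_l/f_l$, and $\beta_1$ is quadratic with leading coefficient $1/f_i+1/f_l$. Both coefficients are nonzero for generic $\vec\theta$.

So $\alpha_1$, $\beta_1$ and $1$ are independent functions of $t$, and their three coefficients in \eqref{eq:three} vanish. If $(g_2,g_3)\ne(0,0)$, then $(\alpha_2,\alpha_3)$ and $(\beta_2,\beta_3)$ are both multiples of $(g_2,g_3)$. Otherwise $g_1\ne0$. In either case,
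\[
\alpha_2\beta_3=\alpha_3\beta_2\qquad\text{on the whole slice.}
\]
Let $\vec u$ have one nonzero entry in $S_2$, at $j$, and one in $S_3$, at $m$. The identity gives $\kappa_j=\kappa_m$. Hence all indices of $S_2\cup S_3$ have the same coefficient $\kappa$.

Keeping one nonzero entry in $S_3$, we get $\beta_2=\alpha_2/\kappa$ on $\{\delta_2=1\}$. If $S_2$ had two elements $j,j'$, the variation used above would force $1/f_j+1/f_{j'}=0$. This fails for generic $\vec\theta$, since $f_j+f_{j'}$ has gradient $2\kappa\vec e_2$. So $S_2$ has one element, and by symmetry so does $S_3$. The equation $\delta_2=\delta_3$ makes these two elements twins, a contradiction.
\end{proof}

\subsection{Arbitrary dimension}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Suppose that, on some nonempty open set, the dynamics is a Mirror Descent or $T_h$ is a mirror step. Consider a reduced active block of dimension $d\ge2$, rescaled to unit costs. By Lemmas \ref{lem:flux}, \ref{lem:reduce} and \ref{lem:trace}, its system is reversible. We show that the block is a bundle.

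Choose a feasible basis, and use the nonbasic variables as the coordinates $\theta_1,\dots,\theta_d$. Each $\theta_i$ is then one of the functions $f_j$, and $\vec f(\vec 0)\ge\vec 0$. Call $f_j$ \emph{offset} if $f_j(\vec 0)\ne0$. An offset function exists because $\vec b\ne\vec 0$.

Form a graph on $\{1,\dots,d\}$ by joining $i$ and $l$ whenever some $f_j$ involves both $\theta_i$ and $\theta_l$. It is connected, because the gradients are. Likewise, the restriction to a coordinate subspace $\Real^I$, $|I|\ge2$, is irreducible whenever $I$ induces a connected subgraph and some offset function involves a variable from $I$.

Let an offset function $f_*$ involve $\theta_i$, and let $l$ be a neighbor of $i$. Take a spanning tree containing the edge $\{i,l\}$, and delete leaves one by one until only that edge remains. Lemma \ref{lem:restrict} applies at each step. So Lemma \ref{lem:triangle} applies to the $(\theta_i,\theta_l)$-plane.

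The three lines in that plane must be the two axes and $\{f_*=0\}$. As no two are parallel, $f_*$ also involves $\theta_l$. By connectedness, every offset function involves every variable. The graph is therefore complete, and the description by three lines holds in every coordinate plane.

Any two offset functions are now proportional on every coordinate plane. The ratio is always that of their values at $\vec 0$, so they are proportional on $\Real^d$. A function that is not offset cannot involve two variables, since it would give a fourth line in their plane. Hence every $f_j$ is a multiple of some $\theta_i$ or of $f_*$. After multiplying the $\theta_i$ by nonzero constants, $f_*$ is a multiple of $\theta_0:=1-\theta_1-\dots-\theta_d$. This is \eqref{eq:bundle}.
\end{proof}

\section{Physarum dynamics for parallel paths}\label{sec:bundles}
Rescale a bundle so that $\kappa_j=\pm1$, and put $\rho_P(\vec x):=\sum_{j\in P}c_j/x_j$. The vector \eqref{eq:bundle} has energy $\sum_P\rho_P\theta_P^2$. Minimizing it gives
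\begin{equation}\label{eq:parallel}
\energy=\Bigl(\sum_P\frac1{\rho_P}\Bigr)^{-1},\qquad q_j=\frac{\kappa_j\,\energy}{\rho_P}\quad(j\in P).
\end{equation}

\begin{proposition}\label{prop:construct}
Consider a bundle with all $\kappa_j=1$. Put $C_P:=\sum_{j\in P}c_j$ and $m_P(\vec x):=\sum_{j\in P}c_jx_j/C_P$. Then \eqref{eq:md} holds on $\Omega$ with the mirror map
\[
\psi(\vec x):=\sum_P\int_0^\infty\Bigl(\ln\frac{(1+r)\,\rho_P(\vec x+r\vec 1)}{C_P}+\frac{m_P(\vec x)-1}{1+r}\Bigr)\,dr
\]
and the convex objective $F(\vec x):=\sum_Pm_P(\vec x)+\ln\energy(\vec x)$.
\end{proposition}
\begin{proof}
The integrands and their first two derivatives in $\vec x$ are $O(r^{-2})$, locally uniformly in $\vec x$. So $\psi$ is $C^2$. Fix $P$, work in its coordinates, and let $\ell:=\ln\rho_P$. The corresponding diagonal block of $\nabla^2\psi$ is
\[
\vec S=\int_0^\infty\nabla^2\ell(\vec x+r\vec 1)\,dr .
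\]
Since $\ell=\ln\sum_j\exp(\ln c_j-\ln x_j)$, convexity of the log-sum-exp function gives $\nabla^2\ell\succeq\diag(c_j/(\rho_Px_j^3))$. Hence $\vec S$ is positive definite.

Let $\vec g(r):=\nabla\ell(\vec x+r\vec 1)$. Then $r\vec g(r)\to-\nabla m_P$ as $r\to\infty$. Since $\nabla\ell$ is homogeneous of degree $-1$, Euler's identity gives
\[
\nabla^2\ell(\vec x+r\vec 1)\,\vec 1=\vec g'(r),\qquad
\nabla^2\ell(\vec x+r\vec 1)\,\vec x=-\vec g(r)-r\vec g'(r).
\]
Integrating, $\vec S\vec 1=-\nabla\ell(\vec x)$ and $\vec S\vec x=\nabla m_P$. By \eqref{eq:parallel}, in the coordinates of $P$,
\[
\vec S(\vec q-\vec x)=-\frac{\energy}{\rho_P}\nabla\ell-\nabla m_P=-\nabla(\ln\energy+m_P).
\]
Finally, each $1/\rho_P$ is a multiple of a weighted harmonic mean. So $1/\energy$ is concave and $\ln\energy$ is convex.
\end{proof}

When each path has one arc, $\psi$ is the negative entropy up to affine terms and $F=\vec 1\tp\vec x+\ln\energy$. This recovers \cite[Theorem 5.1]{Bon}.

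The other programs left open by Theorem \ref{thm:local} fail for a global reason: somewhere in the orthant, the Jacobian has a nontrivial Jordan block.

\begin{lemma}\label{lem:jordan}
Consider an active block that is a bundle or has dimension at most one. If $D\vec q$ is diagonalizable throughout $\Omega$, then the block is a directed bundle.
\end{lemma}
\begin{proof}
If $d=0$, the block has one variable, whose feasible value is positive. This is a directed bundle.

Let $d\ge1$ and $\vec M:=\vec K\tp\diag(c_jq_j/x_j^2)\vec K$. The kernel and the image of a diagonalizable matrix meet only in $\vec 0$. If $\vec K\tp\diag(q_j)$ has rank $d$, then the image of $D\vec q$ is $\ker\vec A$ by \eqref{eq:jac}, and so $\vec M$ must be nonsingular.

Suppose that $d=1$. By connectedness all $k_j$ are nonzero, so after rescaling $f_j=k_j(\theta-\tau_j)$ with $k_j=\pm1$. The rank condition holds everywhere, since $\vec q\ne\vec 0$. With $r_j:=c_j/x_j$ and $\theta=\theta(\vec x)$, we have
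\[
\sum_jr_j(\theta-\tau_j)=0,\qquad M=\sum_j\frac{k_j\,r_j(\theta-\tau_j)}{x_j}.
\]
Suppose that some $\tau_i$ lies strictly between two other values, and let $x_i\to0$. Then $r_i(\theta-\tau_i)\to\sum_{j\ne i}r_j(\tau_j-\tau_i)$, which can be given either sign by choosing the other coordinates. The terms of $M$ with $j\ne i$ stay bounded. Hence $M$ takes both signs and vanishes somewhere, a contradiction. The $\tau_j$ are not all equal because $\vec b\ne\vec 0$. So they take exactly two values, and the block is a bundle.

Now consider any bundle with $d\ge1$, rescaled so that $\kappa_j=\pm1$. By \eqref{eq:parallel}, no $q_j$ ever vanishes, so the rank condition holds everywhere. Identify $\ker\vec A$ with $\{(w_P):\sum_Pw_P=0\}$. The bilinear form of $\vec M$ is then
\[
\energy\sum_P\mu_Pw_Pw_P',\qquad\text{where }\mu_P:=\frac1{\rho_P}\sum_{j\in P}\frac{\kappa_jc_j}{x_j^2}.
\]
Suppose that both signs occur among the $\kappa_j$. Since there are at least two classes, opposite signs occur in two different classes. By making one suitable coordinate of each class small, we can make all $\mu_P$ nonzero, with both signs present.

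Each $\mu_P$ is homogeneous of degree $-1$ in the coordinates of $P$. So we can scale the classes to obtain $\sum_P1/\mu_P=0$. Then $w_P=1/\mu_P$ is a null vector of $\vec M$, a contradiction. Thus all $\kappa_j$ have the same sign, and feasibility makes that sign positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Suppose that the dynamics is a Mirror Descent on $\Omega$. By Theorem \ref{thm:local}, each reduced active block is a bundle or has dimension at most one. By Lemmas \ref{lem:flux} and \ref{lem:reduce}, its Jacobian is diagonalizable everywhere. Lemma \ref{lem:jordan} shows that it is a directed bundle.

For the converse, it suffices to treat each block and add the resulting functions. On a block that is not active, $\dot{\vec x}=-\vec x$, and we take $\psi=\sum_jx_j\ln x_j$ and $F=\vec 1\tp\vec x$.

For an active block, rescale to unit costs. Let $\vec\Pi$ be the linear map that sums the coordinates in each class $[j]$ of twins. It sends the dynamics of the block to that of the reduced block. Proposition \ref{prop:construct}, after a rescaling, supplies $\bar\psi$ and $\bar F$ for the latter. Put
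\[
\psi(\vec x):=\bar\psi(\vec\Pi\vec x)+\sum_jx_j\ln\frac{x_j}{(\vec\Pi\vec x)_{[j]}},\qquad F(\vec x):=\bar F(\vec\Pi\vec x).
\]
By the Cauchy--Schwarz inequality, the Hessian of the sum is positive semidefinite, and its kernel consists of the vectors that are proportional to $\vec x$ within each class. The map $\vec\Pi$ is injective on this kernel, so $\psi$ is a mirror map. The vector $\vec q-\vec x$ belongs to the kernel, so
\[
\nabla^2\psi\,(\vec q-\vec x)=\vec\Pi\tp\nabla^2\bar\psi\;\vec\Pi(\vec q-\vec x)=-\nabla F .\qedhere
\]
\end{proof}

We end with the biological model of \cite{TKN}. There $\vec q$ is the unit electrical flow between two terminals of an undirected graph with lengths $c_j$, and $\dot x_j=|q_j|-x_j$.

\begin{corollary}\label{cor:undirected}
Suppose that every edge lies on a simple path between the terminals, and that parallel edges have different lengths. The undirected dynamics is a Mirror Descent on some nonempty open set if and only if the graph is a series composition of pieces, each a union of internally disjoint paths between its two end nodes. In that case it is a Mirror Descent on all of $\Omega$.
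\end{corollary}
\begin{proof}
On such a graph the flow always runs forward along each path. So the undirected and directed dynamics agree, and Theorem \ref{thm:global} applies.

Conversely, by hypothesis the blocks of the graph form a chain, and each carries a unit flow between two end nodes. By Lemma \ref{lem:coords}, the given open set contains a point where no $q_j$ vanishes. Orient the edges along this flow. Near that point the dynamics is the directed dynamics of a feasible program without twins.

By Theorem \ref{thm:local}, each block has dimension at most one or is a bundle. In the first case it is an edge or a cycle. In the second, the classes $P$ are the minimal supports of unit flows, so they are edge-disjoint simple paths between the end nodes. Two of them cannot share an inner node: switching paths there would give a unit flow that uses only part of a class, contrary to \eqref{eq:bundle}.
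\end{proof}

\end{document}
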